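\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{int}
\numberwithin{equation}{section}


\begin{document}

\title[A Bunt--Motzkin theorem for pairs]{A Bunt--Motzkin theorem for best approximation pairs of weakly compact sets, and a closed bounded counterexample in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A best approximation pair (BAP) relative to two sets consists of a point in each set, the two points realizing the distance between the sets. In a uniformly convex and smooth Banach space, we determine all weakly compact sets $A$ and $B$ such that $A$ and every sufficiently distant translate of $B$ have a unique BAP. This happens exactly when each set contains the boundary of its closed convex hull and the hulls have no parallel segments in opposite faces. In infinite dimensions both sets must therefore be convex. A corresponding characterization holds when $A$ is only weakly closed, and it yields a two-set version of the Bunt--Motzkin theorem. We then show that weak closedness cannot be replaced by norm closedness. Every infinite-dimensional Hilbert space contains two infinite, closed and bounded sets, neither containing a nondegenerate segment, which have exactly one BAP after every translation of one of them.
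\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

\subsection{Background}
Given nonempty subsets $A$ and $B$ of a normed space $X$, a \emph{best approximation pair} (BAP) relative to $(A,B)$ is a pair $(a,b)\in A\times B$ satisfying
\[
\|a-b\|=\dist(A,B):=\inf\{\|a'-b'\|\mid a'\in A,\ b'\in B\}.
\]
The computation of such pairs has been studied since the work of Cheney and Goldstein \cite{CG}, and uniqueness of the BAP is a hypothesis in some convergence theorems, for instance in \cite{CMR}.

Reem and Censor \cite{RC} study existence and uniqueness of BAPs in normed spaces, allowing nonconvex sets. Many of their existence results need no convexity, whereas their geometric conditions for uniqueness do need it. They show, for example, that two disjoint convex sets in a strictly convex space have at most one BAP if one of them is strictly convex, or if their boundaries contain no strictly parallel segments \cite[Corollary 4.6]{RC}. An earlier sufficient condition for convex sets, due to Pai \cite[Theorem 3.1]{Pai}, is
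\begin{equation}\label{eq:Pai}
(A-A)\cap(B-B)=\{0\}.
\end{equation}
Other criteria appear in \cite{Luo,Xu} and \cite[Proposition 4.8]{RC}. Generic uniqueness is studied in \cite{DMP}, and semimetric spaces in which all disjoint proximinal sets have at most one BAP are characterized in \cite{DSh}.

Are assumptions of this kind needed? For two sets in a fixed position they are not, since parts of the sets which are far from each other do not affect the BAPs. The question has content when one set is allowed to move. If $B$ is a point, then requiring a unique BAP relative to $(A,B+x)$ for every $x$ means that $A$ is a Chebyshev set. In a Euclidean space such sets are convex, by the theorem of Bunt \cite{Bunt} and Motzkin \cite{Motzkin}. The same holds for weakly closed Chebyshev sets in uniformly convex and smooth Banach spaces: see Klee \cite{Klee61}, Vlasov \cite{Vlasov} and the survey \cite{FM}. The question whether weak closedness can be omitted in Hilbert space is the classical convexity problem for Chebyshev sets. A nonconvex Chebyshev set in an incomplete inner product space was found by Johnson \cite{Johnson}.

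\subsection{Contributions and motivation}
We answer the corresponding questions for two sets. The one-set theory gives information only on $A-B$, and convexity of $A-B$ says little about $A$ and $B$: the difference of two Cantor sets can be an interval. What has to be exploited is that the relevant points of $A-B$ have a unique representation as a difference.

Our first main result, Theorem \ref{thm:main}, concerns a uniformly convex and smooth Banach space of dimension at least two, a weakly closed set $A$ and a weakly compact set $B$. It characterizes uniqueness of the BAP under all translations which put the convex hulls far apart. When both sets are weakly compact, it leads to the following description.
\begin{itemize}
\item The BAP is unique under all \emph{sufficiently large} translations if and only if each set contains the boundary of its closed convex hull, and the hulls have no parallel segments in opposite faces. The first requirement means convexity in infinite dimensions, and convexity up to interior cavities in finite dimensions.
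\item It is unique under all translations which make the sets \emph{disjoint} if and only if, in addition, neither set can be translated into the cavities of the other.
\item It is unique under \emph{all} translations if and only if both sets are convex and \eqref{eq:Pai} holds.
\end{itemize}
In this setting, therefore, the assumptions made in \cite{RC,Pai} are close to being necessary for uniqueness which persists under motion. The step from $A-B$ to the individual sets is made by a fixed point argument.

Our second main result, Theorem \ref{thm:counter}, gives a negative answer to the two-set version of the convexity problem for bounded sets. In every infinite-dimensional Hilbert space, and in $L_p[0,1]$ for $1<p<\infty$, there are infinite, closed and bounded sets $A$ and $B$ with exactly one BAP relative to $(A,B+x)$ for every $x$, although neither set contains the midpoint of two of its distinct points. Among Hilbert spaces, the convexity theorem for closed bounded pairs thus characterizes the finite-dimensional ones. The set $A-B$ in this example is convex, so the example does not produce a nonconvex Chebyshev set.

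\subsection{Paper layout}
Section \ref{sec:Prelim} fixes the notation and lists the classical theorems that we use. Section \ref{sec:Aux} states three lemmas, which are proved in the Appendix. The characterizations are in Section \ref{sec:Unique}, and the nonconvex pair is constructed in Section \ref{sec:Exist}. Section \ref{sec:Examples} contains finite-dimensional examples.

\section{Preliminaries}\label{sec:Prelim}

All spaces are real Banach spaces of dimension at least two, and $\N:=\{1,2,\ldots\}$. Topological terms refer to the norm unless the weak topology is mentioned. A space is \emph{smooth} if its norm is G\^ateaux differentiable away from the origin. Hilbert spaces, $L_p$ spaces with $1<p<\infty$, and finite-dimensional smooth and strictly convex spaces are all uniformly convex and smooth. A uniformly convex Banach space is reflexive and strictly convex, and in it weak convergence of a sequence together with convergence of the norms to the norm of the limit implies norm convergence.

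For $\emptyset\neq S\subseteq X$ we write $d(x,S):=\dist(\{x\},S)$, and denote by $\wh S$ the closed convex hull of $S$. The boundary $\partial S$ is always taken in $X$. If $X$ is reflexive and $S$ is weakly closed, then each $x$ has a nearest point in $S$. This point is unique if $S$ is also convex and $X$ is strictly convex.

For $0\neq f\in X^*$ put
\[
S^f:=\{s\in S\mid f(s)=\sup f(S)\},\qquad S_f:=\{s\in S\mid f(s)=\inf f(S)\}.
\]
The symbols $\wh S^f$ and $\wh S_f$ stand for $(\wh S)^f$ and $(\wh S)_f$. Two convex sets $C$ and $D$ have \emph{parallel segments in opposite faces} if, for some $f\neq0$, there are nondegenerate segments with the same direction in $C^f$ and in $D_f$. Equivalently, $(C^f-C^f)\cap(D_f-D_f)$ contains a nonzero vector.

The recession cone of a nonempty, closed and convex set $C$ is $\rec C:=\{v\mid C+v\subseteq C\}$. It contains $v$ whenever $C$ contains a ray $\{c+tv\mid t\geq0\}$, and it equals $\{0\}$ if $C$ is bounded.

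We use the following classical results.
\begin{enumerate}[(F1)]
\item (Schauder--Tychonoff \cite[Theorem V.10.5]{DS}.) A continuous self-map of a nonempty, compact and convex subset of a Hausdorff locally convex space has a fixed point.
\item (Bishop--Phelps \cite{BP}.) If $C$ is a nonempty, closed and convex subset of a Banach space, then $\bigcup_{f\neq0}C^f$ is a dense subset of $\partial C$.
\item (Ekeland \cite{Ekeland}.) Let $M$ be a closed subset of a Banach space, $g:M\to\R$ continuous and bounded above, $x\in M$ and $\theta>0$. There is $y\in M$ such that $g(y)\geq g(x)+\theta\|y-x\|$ and $g(z)\leq g(y)+\theta\|z-y\|$ for all $z\in M$.
\item (Lusin--Souslin \cite[Theorem 15.1, Corollary 15.2]{Kechris}.) If a Borel map between Polish spaces is injective on a Borel set, then the image of that set is Borel.
\item (Lusin--Souslin \cite[Theorem 13.7]{Kechris}.) Each Borel subset of a Polish space is the image of a closed subset of $\N^\N$ under a continuous bijection.
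\end{enumerate}

\section{Auxiliary results}\label{sec:Aux}

The first lemma is the standard passage to the difference set.

\begin{lem}\label{lem:difference}
Let $A$ and $B$ be nonempty subsets of $X$, and let $K:=A-B$.
\begin{enumerate}[(i)]
\item One has $\dist(A,B+x)=d(x,K)$. For $a\in A$ and $b\in B$, the pair $(a,b+x)$ is a BAP relative to $(A,B+x)$ if and only if $a-b$ is a nearest point to $x$ in $K$.
\item If $X$ is reflexive, $A$ is weakly closed and $B$ is weakly compact, then $K$ is weakly closed and, for every $f\neq0$,
\[
\wh K=\wh A-\wh B,\qquad K^f=A^f-B_f,\qquad \wh K^f=\wh A^f-\wh B_f.
\]
\end{enumerate}
\end{lem}

The second lemma localizes Vlasov's argument for the convexity of Chebyshev sets \cite{Vlasov,FM}. The case $L=K$, $r=0$ is the classical theorem.

\begin{lem}\label{lem:Vlasov}
Let $K$ be a nonempty and weakly closed subset of a uniformly convex and smooth space. Let $L$ be either $K$ or $\wh K$, and let $r\geq0$. If each point of $U:=\{x\mid d(x,L)>r\}$ has a unique nearest point in $K$, then $d(x,K)=d(x,\wh K)$ for all $x\in U$.
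\end{lem}

The third lemma recovers two sets from their difference.

\begin{lem}\label{lem:cancel}
Let $X$ be reflexive, $C\subseteq X$ closed and convex, and $D\subseteq X$ closed, convex and bounded. Let $F\subseteq C$ and $G\subseteq D$ be nonempty and weakly closed. If
\[
F-G=C-D\qquad\text{and}\qquad (F-F)\cap(G-G)=\{0\},
\]
then $F=C$ and $D\subseteq G-\rec C$. In particular, $G=D$ if $C$ is bounded.
\end{lem}

\section{Uniqueness of the best approximation pair under translations}\label{sec:Unique}

In the setting of this section a BAP relative to $(A,B+x)$ always exists, by Lemma \ref{lem:difference} or by \cite[Theorem 5.1(xiii)]{RC}.

\begin{thm}\label{thm:main}
Let $X$ be uniformly convex and smooth, let $A\subseteq X$ be nonempty and weakly closed, and let $B\subseteq X$ be nonempty and weakly compact. The following are equivalent.
\begin{enumerate}[(i)]
\item For some $r\geq0$, the BAP relative to $(A,B+x)$ is unique whenever $\dist(\wh A,\wh B+x)>r$.
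\item The BAP relative to $(A,B+x)$ is unique whenever $\wh A\cap(\wh B+x)=\emptyset$.
\item One has $\partial\wh A\subseteq A$ (so that $A^f=\wh A^f$ for all $f\neq0$), and for each $f\neq0$ with $A^f\neq\emptyset$,
\begin{equation}\label{eq:faces}
\wh B_f\subseteq B_f-\rec A^f\qquad\text{and}\qquad (A^f-A^f)\cap(B_f-B_f)=\{0\}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Put $K:=A-B$. We use Lemma \ref{lem:difference} throughout; in particular, $\dist(\wh A,\wh B+x)=d(x,\wh K)$. Clearly (ii) implies (i).

Assume (i). By Lemma \ref{lem:Vlasov} with $L=\wh K$,
\begin{equation}\label{eq:same}
d(x,K)=d(x,\wh K)\quad\text{whenever } d(x,\wh K)>r.
\end{equation}
Let $f$ have norm one and satisfy $\wh A^f\neq\emptyset$. Since $\wh B$ is weakly compact, $\wh B_f\neq\emptyset$, and hence $\wh K^f\neq\emptyset$. Choose a unit vector $u$ with $f(u)=1$. Given $z\in\wh K^f$, put $x:=z+(r+1)u$. For each $k\in\wh K$,
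\[
\|x-k\|\geq f(x-k)\geq r+1=\|x-z\|.
\]
Thus $z$ is the unique nearest point to $x$ in $\wh K$. By \eqref{eq:same}, a nearest point to $x$ in $K$ is also nearest in $\wh K$, and so it equals $z$. Therefore $z\in K$. Since the BAP relative to $(A,B+x)$ is unique, $z$ has only one representation $z=a-b$ with $a\in A$ and $b\in B$.

We have shown that $K^f=\wh K^f$, that is,
\[
A^f-B_f=\wh A^f-\wh B_f.
\]
If $a,a'\in A^f$ and $b,b'\in B_f$ satisfy $a-a'=b-b'$, then $a-b=a'-b'\in K^f$, and hence $a=a'$. This is the second relation in \eqref{eq:faces}. Lemma \ref{lem:cancel}, applied to $A^f\subseteq\wh A^f$ and $B_f\subseteq\wh B_f$, now gives $A^f=\wh A^f$ and the first relation in \eqref{eq:faces}. The closed set $A$ thus contains all the sets $\wh A^f$, and (F2) gives $\partial\wh A\subseteq A$. This proves (iii).

Assume (iii), and suppose that $\wh A\cap(\wh B+x)=\emptyset$, that is, $x\notin\wh K$. Let $z$ be the nearest point to $x$ in $\wh K$. Separating $\wh K$ from the open ball with center $x$ and radius $\|x-z\|$, we find $f\neq0$ with $z\in\wh K^f$. Then $A^f=\wh A^f\neq\emptyset$, and
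\[
z\in A^f-\wh B_f\subseteq A^f+\rec A^f-B_f=A^f-B_f\subseteq K.
\]
Hence $z$ is the only nearest point to $x$ in $K$. Any representation $z=a-b$ with $a\in A$ and $b\in B$ has $a\in A^f$ and $b\in B_f$, so it is unique by \eqref{eq:faces}. This proves (ii).
\end{proof}

For two bounded sets the characterization is symmetric.

\begin{thm}\label{thm:bounded}
Let $A$ and $B$ be nonempty and weakly compact subsets of a uniformly convex and smooth space $X$. Consider the conditions
\begin{enumerate}[(I)]
\item $\partial\wh A\subseteq A$ and $\partial\wh B\subseteq B$;
\item $\wh A$ and $\wh B$ have no parallel segments in opposite faces;
\item no translate of $B$ is contained in $\wh A\setminus A$, and no translate of $A$ is contained in $\wh B\setminus B$.
\end{enumerate}
Then the following assertions hold.
\begin{enumerate}[(a)]
\item The BAP relative to $(A,B+x)$ is unique for all $x$ outside some bounded set if and only if (I) and (II) hold.
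\item If $X$ is infinite-dimensional, then (I) holds if and only if $A$ and $B$ are convex.
\item The BAP relative to $(A,B+x)$ is unique for all $x$ with $A\cap(B+x)=\emptyset$ if and only if (I), (II) and (III) hold.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Since $\wh A-\wh B$ is bounded, the uniqueness assumption is equivalent to Theorem \ref{thm:main}(i). All the sets $A^f$ are nonempty and bounded. Hence Theorem \ref{thm:main}(iii) says that $\partial\wh A\subseteq A$, that $\wh B_f=B_f$ for all $f\neq0$, and that (II) holds. By (F2), the middle condition is equivalent to $\partial\wh B\subseteq B$.

(b) Suppose that $\partial\wh A\subseteq A$ and let $c\in\wh A$. Each weak neighborhood of $c$ contains a line through $c$. This line meets $\partial\wh A$, because $\wh A$ is bounded. Thus $c$ is in the weak closure of $A$, which is $A$. The same argument applies to $B$, and the converse is clear.

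(c) Suppose that uniqueness holds for all disjoint translates. Then (I) and (II) follow from (a). Lemma \ref{lem:Vlasov} with $L=K=A-B$ and $r=0$ gives $A-B=\wh A-\wh B$. In other words, $A$ meets $B+x$ whenever $\wh A$ meets $\wh B+x$. This implies (III).

Conversely, assume (I)--(III), and let $A\cap(B+x)=\emptyset$. By (a) and Theorem \ref{thm:main}, it suffices to show that $\wh A\cap(\wh B+x)=\emptyset$. In infinite dimensions this follows from (b). So let $X$ be finite-dimensional, and translate $B$ so that $x=0$. Since $\dim X\geq2$, the set $\partial\wh B$ is connected. By (I) it does not meet $\partial\wh A$, so it is contained either in $\Int\wh A$ or in $X\setminus\wh A$. In the first case $B\subseteq\conv\partial\wh B\subseteq\wh A$, and hence $B\subseteq\wh A\setminus A$, contrary to (III). Thus $\partial\wh B\cap\wh A=\emptyset$, and by symmetry $\partial\wh A\cap\wh B=\emptyset$. It follows that the compact set $\wh A\cap\wh B$ is open, and therefore empty.
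\end{proof}

The next result is the two-set version of the Bunt--Motzkin theorem. For $B=\{0\}$ it is the convexity theorem for weakly closed Chebyshev sets.

\begin{thm}\label{thm:all}
Under the assumptions of Theorem \ref{thm:main}, the BAP relative to $(A,B+x)$ is unique for every $x\in X$ if and only if $A$ is convex, $\wh B\subseteq B-\rec A$, and \eqref{eq:Pai} holds. If $A$ is bounded, this means that both sets are convex and \eqref{eq:Pai} holds.
\end{thm}

\begin{proof}
Put $K:=A-B$, and suppose that uniqueness holds for all $x$. Uniqueness for $x\notin K$ and Lemma \ref{lem:Vlasov} give $A-B=\wh A-\wh B$. Uniqueness for $x\in K$ gives \eqref{eq:Pai}. Now apply Lemma \ref{lem:cancel} to $A\subseteq\wh A$ and $B\subseteq\wh B$.

Conversely, the stated conditions give $\wh K=A-\wh B\subseteq A+\rec A-B=K$. Thus every $x$ has a unique nearest point in $K$, and by \eqref{eq:Pai} this point has a unique representation as a difference.
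\end{proof}

When rotations are allowed too, one of the hulls has to be strictly convex or a point.

\begin{cor}\label{cor:rigid}
Let $A$ and $B$ be nonempty compact subsets of the Euclidean space $\R^n$, $n\geq2$. The following are equivalent.
\begin{enumerate}[(i)]
\item For each rotation $\rho$, the BAP relative to $(A,\rho B+x)$ is unique for all $x$ outside some bounded set.
\item One has $\partial\wh A\subseteq A$ and $\partial\wh B\subseteq B$, and at least one of $\partial\wh A$ and $\partial\wh B$ contains no nondegenerate segment.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem \ref{thm:bounded}(a), it suffices to show that if both boundaries contain nondegenerate segments, then $\wh A$ and some $\rho\wh B$ have parallel segments in opposite faces. Let $e$ and $e'$ be unit direction vectors of the two segments. Let $u$ and $u'$ be outer unit normals of $\wh A$ and $\wh B$ at their respective midpoints. The corresponding supporting hyperplanes contain the segments, so $u\perp e$ and $u'\perp e'$. There is a rotation with $\rho u'=-u$ and $\rho e'\in\{e,-e\}$, and it has the required property.
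\end{proof}

\begin{remark}
For convex sets, the sufficiency parts above are close to known results. Condition (II) refines the non-parallelism condition of \cite[Corollary 4.6]{RC}, and the sufficiency of \eqref{eq:Pai} is Pai's theorem. A criterion for convex sets in terms of supporting functionals is given in \cite[Theorem 6.2]{Pai}. The main content of this section is the necessity, for sets on which no convexity is imposed. The criterion in \cite[Proposition 4.8]{RC} allows nonconvex sets with a convex difference. Lemma \ref{lem:cancel} shows that, for weakly compact sets in a reflexive space, a convex difference with unique representations can arise only from convex sets.
\end{remark}

\section{Existence of a nonconvex pair with uniqueness under all translations}\label{sec:Exist}

\begin{thm}\label{thm:counter}
Let $X$ be a reflexive and strictly convex Banach space with a subspace isomorphic to $\ell_2$; for instance, an infinite-dimensional Hilbert space or $L_p[0,1]$ with $1<p<\infty$. There are infinite, closed and bounded sets $A,B\subseteq X$ with the following properties.
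\begin{enumerate}[(i)]
\item For every $x\in X$ there is exactly one BAP relative to $(A,B+x)$.
\item Neither set contains the midpoint of two of its distinct points.
\item $\wh B=-2\wh A$, and $\wh A$ and $\wh B$ have parallel segments in opposite faces.
\end{enumerate}
\end{thm}

Both (I) and (II) of Theorem \ref{thm:bounded} fail for these sets. To construct them, we write a closed convex set $Q$ as a sum of two closed sets, with unique representations. The extreme points of $Q$ are represented in a prescribed way. Each point which still lacks a representation is then split into two summands, which receive opposite perturbations encoding that point. The encoding prevents coincidences between sums and keeps both sets closed.

\subsection{The candidate summands}
Let $\Omega:=\{-1,1\}^\N$ carry the uniform product probability measure, let $H:=L_2(\Omega)$, and let $r_n\in H$ be the $n$th coordinate function. Pointwise statements are meant almost everywhere. Let $\sigma_n:\Omega\to\Omega$ change the sign of the $n$th coordinate, and put
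\[
\Delta_ng:=\tfrac12(g-g\circ\sigma_n),\qquad g\in H.
\]
Then $\|\Delta_ng\|\leq\|g\|$, and $2\Delta_ng$ is integer-valued if $g$ is. Define the closed sets
\[
Q:=\{z\in H\mid 0\leq z\leq3\},\qquad E:=\{g\in H\mid g\text{ takes only the values }0,1\}.
\]
For $z\in Q$ let $\varphi(z)\in H$ be the function $\frac13\min\{z,3-z\}$. We have $0\leq\varphi(z)\leq\frac12$ and $\|\varphi(z)-\varphi(z')\|\leq\frac13\|z-z'\|$. Moreover, $\varphi(z)=0$ if and only if $z\in3E$.

Fix a countable dense set $D\subseteq Q$ consisting of functions which depend on finitely many coordinates. Give $D\times\N$ the discrete topology, and let
\[
J:=\big\{j=((d_k,m_k))_{k\in\N}\in(D\times\N)^\N\ \big|\ \|d_k-d_{k+1}\|\leq4^{-k}\text{ for all }k\big\}.
\]
This is a closed subset of the product, and hence a Polish space. For $j\in J$, denote by $j|k$ the sequence of its first $k$ entries, call $m_1$ its \emph{level}, and put $z_j:=\lim_kd_k\in Q$. Thus
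\begin{equation}\label{eq:approx}
\|z_j-d_k\|\leq\tfrac43\,4^{-k}.
\end{equation}

There are countably many nonempty finite sequences $\tau$ in $D\times\N$. We can therefore assign to them distinct numbers $\nu(\tau)\in\N$ so that the function in the last entry of $\tau$ depends only on coordinates with index smaller than $\nu(\tau)$. Define
\[
s_j:=\sum_{k=1}^\infty2^{-k}r_{\nu(j|k)},\qquad
a_j:=\tfrac13z_j+\varphi(z_j)s_j,\qquad
b_j:=\tfrac23z_j-\varphi(z_j)s_j.
\]
These elements of $H$ depend continuously on $j$. Since $|s_j|\leq1$,
\begin{equation}\label{eq:range}
a_j+b_j=z_j,\qquad 0\leq a_j\leq1,\qquad 0\leq b_j\leq2.
\end{equation}
The pointwise distance from $z_j/3$ to $\{0,1\}$ is $\varphi(z_j)$, and so
\begin{equation}\label{eq:nearE}
d(a_j,E)\leq2\|\varphi(z_j)\|,\qquad d(b_j,2E)\leq3\|\varphi(z_j)\|.
\end{equation}
Finally, let $J_0:=\{j\in J\mid\varphi(z_j)\neq0\}$, an open subset of $J$.

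\begin{lem}\label{lem:flip}
Let $j\in J$ and $k\in\N$, and let $\tau$ be a sequence of length $k$ with $n:=\nu(\tau)\geq\nu(j|k)$. Put $\chi:=1$ if $\tau=j|k$, and $\chi:=0$ otherwise. Then
\[
\|\Delta_na_j-\chi2^{-k}\varphi(z_j)r_n\|\leq2\cdot4^{-k},\qquad
\|\Delta_nb_j+\chi2^{-k}\varphi(z_j)r_n\|\leq2\cdot4^{-k}.
\]
\end{lem}

\begin{proof}
Since $\nu$ is injective, $\Delta_ns_j=\chi2^{-k}r_n$. The function $d_k$ in the $k$th entry of $j$ does not depend on the $n$th coordinate. Therefore
\[
\Delta_n\big(\tfrac13d_k+\varphi(d_k)s_j\big)=\chi2^{-k}\varphi(d_k)r_n
=-\Delta_n\big(\tfrac23d_k-\varphi(d_k)s_j\big).
\]
Replacing $d_k$ by $z_j$ changes each outer expression by at most $\|z_j-d_k\|$ in norm, and the middle one by at most $\frac16\|z_j-d_k\|$. Now use \eqref{eq:approx}.
\end{proof}

\begin{lem}\label{lem:independence}
Let $j_1,\ldots,j_N$ be distinct elements of $J_0$, where $N\geq1$, and let $p_t,q_t$ be integers. If
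\[
g:=\sum_{t=1}^N(p_ta_{j_t}+q_tb_{j_t})
\]
is integer-valued, then $p_t=q_t$ for at least one $t$.
\end{lem}

\begin{proof}
For all large $k$ the sequences $j_1|k,\ldots,j_N|k$ are distinct. There is an index $t$ such that, for infinitely many of these $k$, the number $n:=\nu(j_t|k)$ is the largest of $\nu(j_1|k),\ldots,\nu(j_N|k)$. For such $k$, apply Lemma \ref{lem:flip} with $\tau=j_t|k$ to each of $j_1,\ldots,j_N$. We obtain
\[
\|2\Delta_ng-h_k\|\leq c\,4^{-k},\qquad\text{where } h_k:=2^{1-k}(p_t-q_t)\varphi(z_{j_t})r_n,
\]
with $c$ independent of $k$. If $k$ is large, then $|h_k|\leq\frac12$ pointwise. Since $2\Delta_ng$ is integer-valued, this implies $|h_k|\leq|2\Delta_ng-h_k|$ pointwise. Hence
\[
2^{1-k}|p_t-q_t|\,\|\varphi(z_{j_t})\|\leq c\,4^{-k}
\]
for infinitely many $k$. As $\varphi(z_{j_t})\neq0$, it follows that $p_t=q_t$.
\end{proof}

The summands will be selected from
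\[
A^*:=E\cup\{a_j\mid j\in J_0\},\qquad B^*:=2E\cup\{b_j\mid j\in J_0\}.
\]
By \eqref{eq:range}, $A^*+B^*\subseteq Q$. We call a pair in $A^*\times B^*$ \emph{matched} if it is $(a_j,b_j)$ for some $j\in J_0$, and \emph{unmatched} otherwise.

\begin{lem}\label{lem:injective}
\begin{enumerate}[(i)]
\item The functions $a_j$, $j\in J_0$, are distinct and lie outside $E$. The functions $b_j$, $j\in J_0$, are distinct and lie outside $2E$.
\item Neither $A^*$ nor $B^*$ contains the midpoint of two of its distinct points.
\item Distinct unmatched pairs have distinct sums.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Lemma \ref{lem:independence}, none of $a_j$, $b_j$, $a_j-a_{j'}$ and $b_j-b_{j'}$ is integer-valued when $j\neq j'$ are in $J_0$.

(ii) Suppose that $2a-a'-a''=0$ for three distinct elements of $A^*$. They cannot all belong to $E$. The terms involving elements outside $E$ then have an integer-valued sum, with all $p_t\neq0$ and all $q_t=0$. This contradicts Lemma \ref{lem:independence}. The proof for $B^*$ is the same.

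(iii) Suppose that $(a,b)\neq(a',b')$ and $a-a'+b-b'=0$. Then $a\neq a'$ and $b\neq b'$. Each of $0,1,2,3$ is the sum of an element of $\{0,1\}$ and an element of $\{0,2\}$ in only one way, so the two pairs cannot both lie in $E\times2E$. Delete from $a-a'+b-b'$ those of $a,a'$ which lie in $E$ and those of $b,b'$ which lie in $2E$. What remains is a nonempty, integer-valued sum as in Lemma \ref{lem:independence}.

For an index $j$ occurring in this sum, the coefficient of $a_j$ is $1$ if $a=a_j$, is $-1$ if $a'=a_j$, and is $0$ otherwise. The coefficient of $b_j$ is described in the same way, and the two coefficients are not both zero. By Lemma \ref{lem:independence} they are equal for some $j$. Hence $(a,b)$ or $(a',b')$ equals $(a_j,b_j)$, and so is matched.
\end{proof}

\subsection{Selecting closed sets of summands}

\begin{lem}\label{lem:coding}
For each Borel set $Y\subseteq Q$ and each $n\in\N$, there is a closed set $Z\subseteq J$, consisting of elements of level $n$, such that $j\mapsto z_j$ is a bijection from $Z$ onto $Y$.
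\end{lem}

\begin{proof}
Enumerate $D$, and let $d_k(z)$ be its first element at distance less than $4^{-k}/2$ from $z\in Q$. Then $\|d_k(z)-d_{k+1}(z)\|\leq4^{-k}$ and $d_k(z)\to z$. The map $z\mapsto(d_k(z))_k$ from $Q$ to $D^\N$ (with $D$ discrete) is Borel and injective. By (F4) the image $Y'$ of $Y$ is Borel. By (F5) there are a closed set $F\subseteq\N^\N$ and a continuous bijection $h:F\to Y'$. The set
\[
Z:=\big\{((d_k,m_k))_k\ \big|\ m_1=n,\ (m_2,m_3,\ldots)\in F,\ (d_k)_k=h(m_2,m_3,\ldots)\big\}
\]
is closed, because the graph of $h$ is closed, and it has the required properties.
\end{proof}

\begin{lem}\label{lem:closed}
If $Z\subseteq J$ is closed, then $E\cup\{a_j\mid j\in Z\}$ and $2E\cup\{b_j\mid j\in Z\}$ are closed in $H$.
\end{lem}

\begin{proof}
Since $E$ is closed, it suffices for the first set to consider a sequence $a_{j_l}\to a\notin E$ with $j_l\in Z$. By \eqref{eq:nearE} we may assume that $\|\varphi(z_{j_l})\|\geq c>0$ for all $l$.

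Suppose that $j_l|k\neq j_{l'}|k$. Let $\tau$ be the one of these two sequences with the larger value of $\nu$, and let $n:=\nu(\tau)$. By Lemma \ref{lem:flip},
\[
\|a_{j_l}-a_{j_{l'}}\|\geq\|\Delta_n(a_{j_l}-a_{j_{l'}})\|\geq c\,2^{-k}-4\cdot4^{-k}.
\]
For each sufficiently large $k$, the right-hand side is a positive number independent of $l$ and $l'$. Since $(a_{j_l})_l$ is a Cauchy sequence, $(j_l|k)_l$ is eventually constant for every such $k$. Hence $j_l$ converges to some $j\in Z$, and $a=a_j$ by continuity. The proof for the second set uses the corresponding estimates for $b_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
\emph{Step 1: a partition of $Q$.}
Give $a_j$ and $b_j$, $j\in J_0$, the level of $j$, and give the elements of $E\subseteq A^*$ and $2E\subseteq B^*$ level $0$. This is unambiguous by Lemma \ref{lem:injective}(i). The level of a pair is the larger of the levels of its members.

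We identify $A^*\times B^*$, as a set, with the Polish space $(E\sqcup J_0)\times(2E\sqcup J_0)$. On this space addition is continuous, the level is locally constant, and the unmatched pairs form an open set. By Lemma \ref{lem:injective}(iii) and (F4), the sums of any Borel family of unmatched pairs form a Borel subset of $Q$.

For $n\geq2$ let $Q_n$ be the set of sums of unmatched pairs of level $n-1$, and put $Q_1:=Q\setminus\bigcup_{n\geq2}Q_n$. By Lemma \ref{lem:injective}(iii), these Borel sets form a partition of $Q$, and for all $n\in\N$,
\begin{equation}\label{eq:level}
\text{an unmatched pair has its sum in $Q_n$ if and only if its level is $n-1$.}
\end{equation}

\emph{Step 2: the selection.}
We define recursively sets $Z_n\subseteq J_0$ which are closed in $J$ and consist of elements of level $n$. Suppose that $Z_m$ has been defined for $m<n$, and put
\[
A_{n-1}:=E\cup\Big\{a_j\ \Big|\ j\in\bigcup_{m<n}Z_m\Big\},\qquad
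B_{n-1}:=2E\cup\Big\{b_j\ \Big|\ j\in\bigcup_{m<n}Z_m\Big\}.
\]
Let $W_n$ be the set of sums of the unmatched pairs in $A_{n-1}\times B_{n-1}$. It is Borel by Step 1, and it contains $E+2E\supseteq3E$. Lemma \ref{lem:coding} gives a closed set $Z_n\subseteq J$ of level $n$ which is mapped bijectively onto $Q_n\setminus W_n$ by $j\mapsto z_j$. Since $Q_n\setminus W_n$ does not meet $3E$, we have $Z_n\subseteq J_0$.

Put
\[
Z:=\bigcup_{n\in\N}Z_n,\qquad A:=E\cup\{a_j\mid j\in Z\},\qquad B':=2E\cup\{b_j\mid j\in Z\}.
\]
The level is locally constant on $J$, so $Z$ is closed. By Lemma \ref{lem:closed}, $A$ and $B'$ are closed. They are infinite and bounded, and $A+B'\subseteq Q$.

\emph{Step 3: each point of $Q$ has exactly one representation.}
Let $z\in Q_n$. By \eqref{eq:level}, an unmatched pair in $A\times B'$ with sum $z$ must lie in $A_{n-1}\times B_{n-1}$. Hence such a pair exists if and only if $z\in W_n$, and it is then unique by Lemma \ref{lem:injective}(iii).

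A matched pair in $A\times B'$ has the form $(a_j,b_j)$ with $j\in Z_m$ for some $m$, and its sum $z_j$ lies in $Q_m\setminus W_m$. Hence a matched pair with sum $z$ exists if and only if $z\notin W_n$, and it is then unique by the choice of $Z_n$. In both cases exactly one pair in $A\times B'$ has sum $z$.

\emph{Step 4: conclusion.}
Put $B:=-B'$. Since $H$ is a separable infinite-dimensional Hilbert space, we can transfer all these sets to $X$ by an isomorphic embedding. This preserves closedness, boundedness and all linear relations. The set $A-B=Q$ is closed and convex, so each $x\in X$ has exactly one nearest point in it. Step 3 and Lemma \ref{lem:difference}(i) give (i), and Lemma \ref{lem:injective}(ii) gives (ii).

Every simple function with values in $[0,1]$ is a convex combination of elements of $E$. Together with \eqref{eq:range}, this gives $\wh A=\{g\in H\mid0\leq g\leq1\}$ and $\wh B=-2\wh A$. Let $f\in X^*$ extend the functional $g\mapsto\int_{\{r_1=1\}}g$. Then $\wh A^f$ consists of the functions in $\wh A$ which equal $1$ on $\{r_1=1\}$, so it contains a nondegenerate segment. Since $\wh B_f=-2\wh A^f$, we obtain (iii).
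\end{proof}

\begin{cor}\label{cor:dimension}
A Hilbert space $X$ is finite-dimensional if and only if the following holds: whenever $A,B\subseteq X$ are nonempty, closed and bounded, and there is exactly one BAP relative to $(A,B+x)$ for every $x\in X$, both $A$ and $B$ are convex.
\end{cor}

\begin{proof}
Combine Theorems \ref{thm:all} and \ref{thm:counter}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Representing a missing element by adding two new summands with opposite perturbations is a familiar device in additive number theory; see \cite{Nathanson}. Assigning a fresh coordinate to each uncovered point recalls Klee's construction of a discrete Chebyshev set in a nonseparable $\ell_1$ space \cite{Klee81}. In the construction above only countably many coordinates are available, and both sets of summands have to be closed. These difficulties are handled by Lemmas \ref{lem:independence}, \ref{lem:coding} and \ref{lem:closed}.
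\item We do not know whether a nonconvex, closed and bounded pair satisfying Theorem \ref{thm:counter}(i) exists in every infinite-dimensional uniformly convex space. Nor do we know whether the BAP of such a pair can depend continuously on $x$.
\end{enumerate}
\end{remark}

\section{Illustrative examples and counterexamples}\label{sec:Examples}

All spaces in this section are Euclidean.

\begin{example}
Let $A$ and $B$ be spheres of positive radii in $\R^n$, $n\geq2$. Conditions (I) and (II) of Theorem \ref{thm:bounded} hold, so the BAP is unique under all large translations. Condition (III) holds exactly when the radii are equal. Thus two nonconvex compact sets can have a unique BAP in every disjoint position, and Theorem \ref{thm:bounded}(b) does require infinite dimension.
\end{example}

\begin{example}
Let $A=B$ be a solid triangle in the plane. Whenever $A^f$ is an edge, $B_f$ is the opposite vertex. Hence (II) holds, and $A$ has a unique BAP with each disjoint translate of itself. Each such translate has an edge strictly parallel to an edge of $A$, so \cite[Corollary 4.6]{RC} does not apply. For $B=-A$ condition (II) fails, and uniqueness fails for arbitrarily large translations.
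\end{example}

\begin{example}
Let $A:=\{(0,-s)\mid s\geq0\}$ and $B:=\{(t,t^2)\mid|t|\leq1\}$. Then $\wh B\subseteq B-\rec A$, and \eqref{eq:Pai} holds because $B$ has no vertical chord. By Theorem \ref{thm:all} the BAP is unique under all translations, although $\partial\wh B\not\subseteq B$. The recession cones in Theorems \ref{thm:main} and \ref{thm:all} therefore cannot be omitted.
\end{example}

\begin{example}
In $\R^3$ let
\[
A:=\{(t,\tfrac12\sin t,0)\mid t\in\R\},\qquad B:=\{(\tfrac12\sin s,s,0)\mid s\in\R\}.
\]
By the contraction principle, the system $t=x_1+\frac12\sin s$, $s=\frac12\sin t-x_2$ has exactly one solution for each $(x_1,x_2)$. Thus $A-B=\R^2\times\{0\}$ with unique representations, and the BAP is unique under all translations. Neither set contains the boundary of its closed convex hull. Hence Theorems \ref{thm:main} and \ref{thm:all} do not extend to two unbounded sets.
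\end{example}

\section*{Appendix}

Here we prove the lemmas of Section \ref{sec:Aux}.

\begin{proof}[Proof of Lemma \ref{lem:difference}]
Part (i) follows from $\|a-(b+x)\|=\|(a-b)-x\|$. For (ii), recall that the difference of a weakly closed set and a weakly compact set is weakly closed. This applies to $K$ and, since $\wh B$ is weakly compact by reflexivity, to $\wh A-\wh B$. The latter set contains $\conv K=\conv A-\conv B$ as a dense subset, so it equals $\wh K$. Finally, $f(a-b)$ is maximal exactly when $f(a)$ is maximal and $f(b)$ is minimal. This gives the other two identities.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Vlasov}]
Write $g(y):=d(y,K)$, and let $Py$ be the nearest point in $K$ to $y\in U$. The set $U$ is open and $g>0$ on it.

We first check that $P$ is continuous. Let $y_n\to y$ in $U$. The sequence $(Py_n)$ is bounded, and each weak subsequential limit $p$ belongs to $K$ and satisfies $\|y-p\|\leq\lim g(y_n)=g(y)$. Thus $Py_n\to Py$ weakly. Since $\|y_n-Py_n\|\to\|y-Py\|$, uniform convexity gives convergence in norm.

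Next, let $y\in U$, $w:=(y-Py)/g(y)$ and $y_t:=y+tw$ for small $t>0$. Choose a functional $f_t$ of norm one with $f_t(y-Py_t)=\|y-Py_t\|\geq g(y)$. Then
\[
g(y_t)\geq f_t(y_t-Py_t)\geq g(y)+tf_t(w),
\]
while $g(y)f_t(w)=f_t(y-Py)\geq g(y)-\|Py_t-Py\|$. As $P$ is continuous and $g$ is $1$-Lipschitz,
\begin{equation}\label{eq:slope}
\lim_{t\downarrow0}\frac{g(y_t)-g(y)}{t}=1.
\end{equation}
We also have, for small $t>0$,
\begin{equation}\label{eq:stay}
d(y_t,L)\geq d(y,L).
\end{equation}
For $L=K$ this follows from \eqref{eq:slope}. For $L=\wh K$ it holds because $d(\cdot,\wh K)$ is convex and nonnegative, vanishes at $Py$, and $y\in[Py,y_t]$.

Now fix $x\in U$, and put $p:=Px$ and $u:=(x-p)/g(x)$. Given $R>0$ and $\theta\in(0,1)$, apply (F3) to $g$ on the closed set
\[
M:=\{y\mid\|y-x\|\leq R,\ d(y,L)\geq d(x,L)\}\subseteq U.
\]
The resulting point $y$ satisfies $\|y-x\|=R$. Indeed, otherwise \eqref{eq:stay} and \eqref{eq:slope} would give $y_t\in M$ and $g(y_t)>g(y)+\theta\|y_t-y\|$ for small $t>0$. Write $y=x+Rv_\theta$ with $\|v_\theta\|=1$. Then
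\begin{align*}
g(x)+\theta R\leq g(y)\leq\|y-p\|&=\|g(x)u+Rv_\theta\|\\
&\leq g(x)+R-\min\{g(x),R\}\,(2-\|u+v_\theta\|).
\end{align*}
Hence $\|u+v_\theta\|\to2$ as $\theta\to1$, and $v_\theta\to u$ by uniform convexity. It follows that $g(x+Ru)=g(x)+R$. Since $R$ was arbitrary, $g(p+su)=s$ for all $s>g(x)$.

Consequently $\|u+(p-k)/s\|\geq1$ for all $k\in K$ and all large $s$. Let $f$ be the G\^ateaux derivative of the norm at $u$, so that $\|f\|=f(u)=1$. Letting $s\to\infty$ gives $f(p-k)\geq0$ for all $k\in K$, and hence for all $k\in\wh K$. For these $k$ we obtain $\|x-k\|\geq f(x-k)\geq f(x-p)=g(x)$. Thus $d(x,\wh K)\geq d(x,K)$, and the reverse inequality is clear.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cancel}]
In this proof all topological terms refer to the weak topology. Each $z\in C-D$ has a unique representation $z=\alpha(z)-\beta(z)$ with $\alpha(z)\in F$ and $\beta(z)\in G$. The graph of $\beta$ is
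\[
\{(z,b)\in(C-D)\times G\mid z+b\in F\},
\]
which is closed in $(C-D)\times G$. Since $G$ is compact, $\beta$ is continuous, and hence so is $\alpha$.

Let $p\in C$. The map $b\mapsto\beta(p-b)$ sends the compact convex set $D$ continuously into itself. By (F1) it has a fixed point $b$. Then $p-b=\alpha(p-b)-b$, so $p=\alpha(p-b)\in F$. This proves that $F=C$.

For the second assertion, translate $C=F$ so that $0\in C$. Let $q\in D$, and let $\delta$ be the norm diameter of $D$. For $n\in\N$ consider the continuous map
\[
T_n(a):=\frac{n}{n+1}\,\alpha(a-q)=\frac{n}{n+1}\big(a+\beta(a-q)-q\big),\qquad a\in C.
\]
Its values lie in $C$, because $C$ is convex and contains $0$. If $\|a\|\leq n\delta$, then $\|T_n(a)\|\leq n\delta$. Thus $T_n$ maps the nonempty, compact and convex set $\{a\in C\mid\|a\|\leq n\delta\}$ into itself, and it has a fixed point $a_n$. With $b_n:=\beta(a_n-q)\in G$, the fixed point equation reads $a_n=n(b_n-q)$. Hence $t(b_n-q)\in C$ for $0\leq t\leq n$.

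Let $b\in G$ be a cluster point of $(b_n)$. Since $C$ is closed, $t(b-q)\in C$ for every $t\geq0$. Therefore $b-q\in\rec C$, and $q\in G-\rec C$.
\end{proof}

\end{document}
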